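# Location of the algorithmic transition in an information-theoretic model for communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask where greedy minimization places the transition in the communication model of Ferrer i Cancho and Solé, with $n$ words and $n$ objects. The global minima change character at $\lambda=1/2$, whereas the original simulations gave $\lambda\simeq0.41$. We analyse the algorithm that starts from the full lexical matrix and flips one element at a time, for $\lambda=1/2-c/\ln\ln n$ with $c>0$ fixed and $n\to\infty$. We prove that it has a sharp threshold at $c=1/8$. For $c\le1/8$, with probability tending to one, it makes exactly the same moves as at $\lambda=1/2$ and retains a fraction $1-1/e+o(1)$ of the words. For $c>1/8$ the lexicon collapses to $n^{o(1)}$ words and the speaker's cost tends to zero. The result is asymptotic, and does not cover fixed $\lambda<1/2$ or simultaneous flips of several elements.

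## I. INTRODUCTION

Zipf attributed the statistics of word frequencies to a compromise between the efforts of speaker and listener [1]. Ferrer i Cancho and Solé [2] expressed this idea through a cost function in which the listener's effort has weight $\lambda$ and the speaker's has weight $1-\lambda$. Minimizing it numerically for $n=150$, they saw the lexicon change abruptly at $\lambda\simeq0.41$.

The global minima have since been determined exactly [3–5], and they change at $\lambda=1/2$ for every $n$. Below this value a single word is optimal, while at $\lambda=1/2$ all $n^n$ languages without synonyms are optimal. Simulations with a genetic algorithm agree with this location [6]. References [3,4] drew attention to the local minima in which a greedy search can be trapped.

The closest work to ours is that of Dickman, Moloney and Altmann [5], who ran a greedy search from the matrix with all elements equal to one. At $\lambda=1/2$ they observed the Poisson statistics of a typical global minimum. Below $1/2$ they found that the search performs poorly. We know of no analytical treatment of the value of $\lambda$ at which its output changes.

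This suggests a question: does the algorithm have a transition of its own, and how far is it from $1/2$? We show that the single-flip search from the full matrix has one, displaced by $1/(8\ln\ln n)$ to leading order. The collapse of the lexicon is nucleated by rare configurations that appear in the course of the descent. Thresholds that converge very slowly because of rare nuclei are familiar from bootstrap percolation [7,8], although we use no results from that theory.

Section II defines the model and states the result. Section III analyses single flips and treats the side on which the lexicon survives. Section IV proves the collapse, and Sec. V contains our conclusions. The probability estimates are derived in two appendices.

## II. MODEL

A language is an $n\times n$ matrix $\mathsf A$ of zeros and ones with no zero row. Rows represent equally likely objects and columns represent words. If $A_{ji}=1$ we say that there is a *link* $(j,i)$, or that row $j$ contains word $i$.

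Let $r_j$ be the number of links in row $j$, its *degree*. Each of these links has *weight* $1/r_j$. The weight $b_i$ of word $i$ is the sum of the weights of its links, and the word is used with probability $p_i=b_i/n$. The lexicon size $L$ is the number of words with $b_i>0$.

Throughout we write $\ell=\ln n$. The speaker's cost is $\alpha=H/\ell$, where

$$H=-\sum_i p_i\ln p_i=\ell-\frac1n\sum_i b_i\ln b_i. \tag{1}$$

The listener's cost $\beta$ is the conditional entropy of the object given the word, divided by $\ell$. One has $\alpha+\beta=1+(n\ell)^{-1}\sum_j\ln r_j$ [5]. The total cost $\Omega=\lambda\beta+(1-\lambda)\alpha$ is therefore

$$\Omega=\lambda+\frac{\lambda}{\ell}F,\qquad F=\frac1n\sum_j\ln r_j+\theta H,\qquad \theta=\frac{1-2\lambda}{\lambda}. \tag{2}$$

The algorithm starts with all $n^2$ links present. It repeatedly proposes to flip one uniformly chosen element, and accepts if no row is emptied and $\Omega$ strictly decreases. This is the procedure described in [5], with each flip judged separately. It ends in a local minimum, which we call its *output*.

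We run the algorithm in continuous time. Each element has two independent Poisson clocks of rate one. Its *deletion clock* proposes to remove the link if it is present, and its *addition clock* proposes to create the link if it is absent.

At $\lambda=1/2$, Eq. (2) shows that every admissible deletion is accepted and every addition is rejected. We call this process *pruning*. By symmetry, its output is uniform on the $n^n$ matrices with one link per row.

We write "whp" for "with probability tending to one as $n\to\infty$". Our result is the following.

**Theorem.** *Fix $c>0$, and run the single-flip algorithm from the full matrix with*

$$\lambda=\frac12-\frac{c}{\ln\ln n}. \tag{3}$$

*(i) If $c\le1/8$, then whp the algorithm makes exactly the same moves as pruning. Its output satisfies $L/n\to1-e^{-1}$ and $\alpha\to1$ in probability.*

*(ii) If $c>1/8$, its output satisfies $\ln L/\ln n\to0$ and $\alpha\to0$ in probability.*

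We shall see that every output has one link per row, so that $\Omega=\lambda+(1-2\lambda)\alpha$. Thus $\alpha$ also measures the position of the final cost between the best value, $\lambda$, and the worst value, $1-\lambda$, for such matrices.

## III. SINGLE FLIPS AND PRUNING

From now on $n$ is large. Set

$$a=e^{1/(2\theta)}=e^{-1/4}\,\ell^{1/(8c)}. \tag{4}$$

Then $\theta\to0$ and $a\to\infty$. A word is *weak* when $b_i\le a^{-1/2}$, *light* when $b_i<a/4$, and *heavy* when $b_i\ge5a$.

### A. Which flips are accepted

Consider a row $j$ containing $r\ge1$ words other than $i$. Let $g$ be the geometric mean of their weights. Compare the matrix without the link $(j,i)$ to the matrix with it, using primes for the latter. The link raises $b_i$ by $1/(r+1)$ and lowers each of the other $r$ weights by $1/[r(r+1)]$. Convexity of $b\ln b$ gives

$$n(F'-F)=\ln\Big(1+\frac1r\Big)-\theta\Delta,\qquad \frac{\ln(b_i/g)}{r+1}\le\Delta\le\frac{\ln(b_i'/g')}{r+1}, \tag{5}$$

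where $\Delta$ is the change in $\sum b\ln b$.

We say that $j$ *favours* $i$ if $F'\le F$. This is necessary for the row to add the link. It is also necessary for the row to *defend* the link, that is, to reject its deletion on grounds of cost. In the following three statements, all weights refer to the current matrix.

**(F1)** If $j$ favours $i$, then $b_i+1>a^2g$.

**(F2)** An absent link is accepted if $b_i\ge a^{2+2/r}g$, and in particular if $b_i\ge a^4g$. A row that would accept $i$ would also accept any word of at least the same weight that it does not contain.

**(F3)** A row with at most $a$ weak words favours only words with $b_i>a-2$. If it also has $r>2a$, it favours only heavy words. A row with at most $a/6+4$ weak words favours only heavy words.

To prove (F1), return to the notation of Eq. (5). Each of the $r$ words has weight at least $1/r$ without the link, so $gr/(r+1)\le g'\le g$. If $F'\le F$, then

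$$\theta\ln(b_i'/g)\ge(r+1-\theta)\ln(1+1/r)\ge(r+\tfrac12)\ln(1+1/r)\ge1 .$$

Hence $b_i'\ge a^2g\ge a^2g'$, which gives (F1) for either matrix.

Statement (F2) follows from $(r+1)\ln(1+1/r)<1+1/r$ and the fact that $\Delta$ increases with $b_i$.

For (F3), suppose that the row has at most $k$ weak words, where $k\ge e\sqrt a$. Each has weight at least $1/(r+1)$, so

$$\ln\frac1g\le\frac12\ln a+\min\Big\{1,\frac{k+1}{r+1}\Big\}\,\ln^+\frac{r+1}{\sqrt a}\le\ln(k+1). \tag{6}$$

The last step uses that $x^{-1}\ln(x/\sqrt a)$ decreases for $x\ge e\sqrt a$. When $k=a$ and $r>2a$, the middle expression is at most $\frac34\ln a+O(1)$. Inserting these bounds in (F1) proves (F3).

### B. The speaker's cost decreases on average

Take a row of degree $r\ge2$. The $r$ word distributions obtained by deleting one of its links average to the current distribution. By concavity of the entropy, the changes caused by these deletions satisfy

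$$\sum\delta H\le0,\qquad \sum\delta F\le\frac rn\ln\Big(1-\frac1r\Big)<-\frac1n. \tag{7}$$

A rejected deletion has $\delta F\ge0$ and hence $\delta H>0$. So Eq. (7) remains true when the sums are restricted to accepted deletions. An accepted addition has $\delta H<0$. Since all flips are proposed at the same rate, *$\alpha$ is a supermartingale*.

Equation (7) also shows that every output has one link per row. By (F2), its nonzero word weights differ by a factor of at most $a^4$. Since $e^H\ge n/\max_i b_i$, the output satisfies

$$L\le a^4n^{\alpha}. \tag{8}$$

### C. The case $c\le1/8$

Let $T_{ji}$ be the first ring of the deletion clock of $(j,i)$. In pruning, this link is present at time $t$ if and only if $T_{ji}>t$ or $T_{ji}$ is the largest such time in its row. We denote pruning degrees and weights by $r_j^0$ and $b_i^0$, and put $d(t)=ne^{-t}$. The averaging property used for Eq. (7) shows that $b_i^0(t)$ is a martingale.

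Apply Chernoff's bound at the times when $d(t)=100\ell e^k$, $k=0,1,\dots$, and use monotonicity in between. Whp, every row and every word has between $d(t)/6$ and $6d(t)$ links as long as $d(t)\ge100\ell$. During this period

$$1/36\le b_i^0\le36. \tag{9}$$

Afterwards all degrees are at most $600\ell$. Hence $g\ge1/(600\ell)$ at all times.

The final value of $b_i^0$ is binomial with parameters $n$ and $1/n$. Doob's inequality for $\exp(b_i^0\ln\ell)$ gives

$$\mathrm{Prob}\Big[\sup_t b_i^0(t)\ge3\ell/\ln\ell\Big]\le e^{-3\ell+\ell}=n^{-2}. \tag{10}$$

Thus whp $(b_i^0+1)/g=o(\ell^2)$ throughout pruning, uniformly over rows and words. For $c\le1/8$, Eq. (4) gives $a^2\ge e^{-1/2}\ell^2$. By (F1) no row ever favours a word, and the algorithm never departs from pruning.

Equation (10) now gives $\alpha\to1$. The limit of $L/n$ is the usual occupied fraction for $n$ balls thrown into $n$ boxes. This proves part (i). ∎

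## IV. COLLAPSE OF THE LEXICON

Now let $c>1/8$, so that both $a$ and $\ell/a$ grow as positive powers of $\ell$. Fix $0<\varepsilon\le1/100$ and put $X=\lceil n^{1.1\varepsilon}\rceil$. We first show that part (ii) follows from the next statement, and then prove that statement.

**(C)** *There is a finite stopping time $\tau$ at which, whp, $F\le\ln\ell+\theta\ell$ and some set $W$ of at most $X$ words is linked to at least $\varepsilon n/100$ rows.*

### A. Reduction to statement (C)

Condition on a matrix at time $\tau$ as in (C), and fix $W$. Let $M(t)$ be the number of rows linked to $W$. Let $\rho$ be the first time from $\tau$ on at which $\alpha\le5\varepsilon$ or $M<\varepsilon n/200$.

Since $F$ never increases, it remains $o(\ell)$, and only $o(n)$ rows have degree above $n^{\varepsilon/2}$ at any time. Before $\rho$, the heaviest word of $W$ therefore has weight at least $n^{1-2\varepsilon}$.

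Let $g_j$ be the geometric mean of the weights of all words in row $j$. The numbers $\log_n(n/g_j)$ lie in $[0,2]$, and by Eq. (1) their average is $\alpha$. Before $\rho$, at least $\varepsilon n$ rows therefore have $g_j\le n^{1-3\varepsilon}$. By (F2), each of them accepts the heaviest word of $W$ unless it already contains it. This has two consequences.

First, each such row contributes at most $-1/n$ to the drift of $F$. For degree at least two this is Eq. (7). For degree one, Eq. (5) gives $n\,\delta F\le\ln2-\theta\varepsilon\ell/2\le-1$ for the addition just described. As $0\le F\le\ell$, we obtain $\langle\rho-\tau\rangle\le\ell/\varepsilon$.

Second, $M$ increases at rate at least $\varepsilon n-M$ and decreases at rate at most $M$. The drift of $Z=2^{\varepsilon n/200-M}$ is thus nonpositive when $M\le\varepsilon n/3$, and at most $n2^{-\varepsilon n/4}$ otherwise. Hence

$$\mathrm{Prob}[M(\rho)<\varepsilon n/200]\le\langle Z(\rho)\rangle\le2^{-\varepsilon n/200}+(\ell/\varepsilon)\,n\,2^{-\varepsilon n/4}\to0 .$$

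So $\alpha(\rho)\le5\varepsilon$ whp. Since $\alpha$ is a supermartingale with values in $[0,1]$, the output has $\langle\alpha\rangle\le5\varepsilon+o(1)$. As $\varepsilon$ is arbitrary, $\alpha\to0$ in probability, and Eq. (8) gives the claim about $L$.

### B. Rare configurations in pruning

The mechanism behind (C) is as follows. At mean degree $d$, a row of degree one has probability roughly $e^{-d}$, and so does a word used by a single row. Words of weight about $\ell/d$ therefore appear, as do rows with $g$ about $d/\ell$. According to (F1), they begin to link when $d\simeq\ell/a$.

We accordingly define times $t_0<t_1<t_2$ by

$$d(t_0)=2\ell/a,\qquad d(t_1)=(1-0.9\varepsilon)\ell/a,\qquad d(t_2)=(1-\varepsilon)\ell/a .$$

Note that $t_2-t_0<1$ and $t_2-t_1\ge\varepsilon/10$.

From $t_0$ on, we generate proposals to add heavy words in an equivalent way. Let $h(t)$ be the integral, from $t_0$ to $t$, of the number of heavy words. Give each row an independent Poisson process $\Pi_j$ of unit rate. When $h$ reaches a point of $\Pi_j$, row $j$ receives an *offer*: a proposal to add a uniformly chosen heavy word, ignored if the link is present. Every absent link is still proposed at rate one. Define

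$$\xi_j=\Pi_j([0,1]),\qquad \tau=\min\big\{t_2,\ \inf\{t:h(t)=\varepsilon/20\}\big\}.$$

Row $j$ receives at most $\xi_j$ offers up to time $\tau$.

The following notions depend only on pruning and the $\xi_j$. In the first two, $d=d(t_2)$.

- A row is *sturdy* if $r_j^0(t_0)+\xi_j\le4d$.
- A word $i$ is *frail* if fewer than $d/\ln\ell$ sturdy rows $j$ have $T_{ji}>t_2$.
- $f_j$ is the number of frail words in row $j$ at time $t_0$, and $R=\{j:f_j>a/6\}$.
- A *$k$-fan* at time $t$ is a word together with $k$ rows of degree one linked to it, all with $\xi_j=0$.
- A *$k$-star* at time $t$ is a row of degree $k$ with $\xi_j=0$, together with its words, provided these words lie in no other row and its links all have $T_{ji}>t_2$.

Appendix A shows that the following hold whp.

**(S1)** The algorithm coincides with pruning up to $t_0$. At that time every row and every word has at most $\ell$ links. All $\xi_j\le\ell$.

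**(S2)** At most $n^{1.05\varepsilon}$ rows have $f_j>a$. At most $n^{1.05\varepsilon}$ words reach $b_i^0\ge a-24$ by time $t_2$.

**(S3)** At time $t_0$, every word is linked to fewer than 15 rows of $R$.

**(S4)** At $t_0$ there are at least $n^{0.45}$ disjoint $\lceil a/4\rceil$-fans, and at least $n^{0.45}$ disjoint $\lceil a/4\rceil$-stars. At $t_1$ there is a $\lceil(1+0.8\varepsilon)a\rceil$-fan, and there are at least $n^{1.35\varepsilon}$ disjoint $\lceil(1-0.5\varepsilon)a\rceil$-stars.

### C. Departures from pruning

A link is *old* if it has been present continuously since $t_0$, and *new* otherwise. The *birth weight* of a new link is its weight just after it is added.

We always have $r_j\ge r_j^0$, since links with $T_{ji}>t$ are present and $r_j\ge1$. A link that survives its first deletion ring without being defended is alone in its row at that moment, so it has the largest $T_{ji}$ in the row. Consequently:

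**(P)** An old link that has never been defended is present in pruning, and has at least as much weight there.

We must exclude a chain reaction in which the first nuclei create many others. To do so we follow the rows and words that could take part in one. Each of the following conditions is monitored from $t_0$ on.

- A row is *wild* from the first time it contains more than $a$ weak words. Until then it is *tame*.
- A word is *active* from the first time that either $b_i>a-2$, or the birth weights of the additions it has received while not light sum to at least $\ell^{-2}$.
- A word is *established* once it has received $8X$ additions. It is *transient* while it is heavy but not established.

By (F3), tame rows favour only active words. Appendix B shows that the following hold whp on $[t_0,\tau]$.

**(D1)** The birth weights in each row sum to at most $2\ell$. No new link ever weighs more than $1000\ell$ times its birth weight. No addition clock rings more than $\ell$ times.

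**(D2)** For each word, the increases in weight caused by deletions made while it is light total at most $\ell$.

**(D3)** Call an addition *durable* if the link's deletion clock does not ring during the next unit of time. For every $m\ge X$, at least $m/4$ of the first $m$ terms (if there are that many) are durable in each of these sequences:

- the additions received by any one word;
- the additions of non-heavy words by tame rows;
- the additions of established words made at a row's first offer.

**(D4)** For each word, the time integral of the number of rows that would accept it, taken until it is established, is at most $16X$.

**(D5)** Consider the additions made by wild rows at moments when the row would accept at least $n^{0.4}$ words and has degree at most $n^{0.1}$. No word receives five of the first $n^{0.12}$ such additions.

**(D6)** As long as the time integral of the number of transient words is at most $n^{-0.3}$:

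- no row receives five offers of transient words;
- there are at most $n^{0.8}$ such offers in all;
- no deletion clock of an old link of a transient word rings.

**(D7)** When a word becomes active, call one of its links $(j,i)$ *undisturbed* if its deletion clock does not ring again by $t_2$ and $\Pi_j$ has no further point in $[0,1]$. Call the word *unlucky* if its undisturbed links have total weight below $a/100$ at that moment. Among the first $X$ words activated, at most $Xe^{-a/400}$ are unlucky.

We now assume (S1)–(S4) and (D1)–(D7), and deduce that two properties hold throughout $[t_0,\tau]$:

**(I1)** There are at most $X$ wild rows and at most $X$ active words.

**(I2)** Every row outside $R$ contains at most $a/6+4$ weak words.

The process makes finitely many moves. It therefore suffices to assume both properties on $[t_0,\sigma)$, where $t_0\le\sigma\le\tau$, and prove them at $\sigma$. Let $\mathcal W$ be the set of rows that are wild before $\sigma$, and $\mathcal A$ the set of words active before $\sigma$. Both have size at most $X$, and $\mathcal W\subset R$. Steps 1–5 concern times up to and including $\sigma$.

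*Step 1: degrees.* By (F3), rows outside $R$ favour only heavy words. They add links only through offers, so their degrees are at most $r_j^0(t_0)+\xi_j$. By (S3), a word that is not frail has weight at least $(d/\ln\ell-15)/(4d)>a^{-1/2}$, with $d=d(t_2)$. Thus only frail words can be weak.

A tame row adds a non-heavy word only when its degree is at most $2a$, which is $o(\ell)$. By (S1), every row has degree at most $2\ell$ up to and including the moment it turns wild.

By (D3), an established word has $2X$ durable links. They lie in distinct rows, at least $X$ of which are outside $\mathcal W$. Therefore

$$b_i\ge X/(2\ell)\quad\text{for every established word.} \tag{11}$$

In particular, established words remain heavy.

*Step 2: most fans and stars are unaffected.* Count the durable additions of non-heavy words by tame rows. A row of $\mathcal W$ makes at most $2\ell$ of them. Those in other rows go to words of $\mathcal A$ and keep weight at least $1/(2\ell)$. A word receives at most $10a\ell+1$ of the latter, since it is not heavy when it receives the last one. By (D3), tame rows therefore make at most $X\ell^2$ additions of non-heavy words, durable or not.

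*Mark* the following rows and words:

- the rows of $\mathcal W$, the rows making the additions just counted, and the rows linked at $t_0$ to a word of $\mathcal A$;
- the words of $\mathcal A$, the words linked at $t_0$ to a row of $\mathcal W$, and the words receiving total birth weight at least $\ell^{-3}$ from wild rows.

By (S1) and (D1) there are at most $X\ell^5$ marks. An unmarked row follows pruning until its first offer. An unmarked word has no defended links and receives no additions from tame rows. By (P) and (D1), it satisfies $b_i\le b_i^0+O(\ell^{-2})$.

It follows that the word of a $k$-fan with no mark keeps weight at least $k$. For $k$ of order $a$, the row of a $k$-star with no mark has degree $k$ and $g\le(1+o(1))/k$. By (F2), it accepts every word with

$$b_i\ge(1+o(1))\,a^2/k. \tag{12}$$

By (S4), at all times at least $2n^{0.4}$ words are not light, and at least $n^{0.4}$ rows would accept every heavy word.

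*Step 3: transient and light words.* By Step 2 and (D4), each word is transient for a total time of at most $16Xn^{-0.4}$. Transient words are active, and $16X^2n^{-0.4}<n^{-0.3}$, so (D6) applies up to $\sigma$.

In a row outside $R$, all but at most four new links therefore go to established words, which are not weak. At most $a/6$ of its old links go to frail words. This proves (I2) at $\sigma$.

Only wild rows can add a light word. If such a row has degree at most $n^{0.1}$, then by (F2) and Step 2 it would accept at least $n^{0.4}$ words. By (D1), wild rows make at most $2\ell X(n^{0.1}+1)<n^{0.12}$ additions at these degrees. So by (D5), each word receives at most four of them while light.

Its remaining additions while light have total birth weight at most $X\ell n^{-0.1}$. Using (D1) again, we conclude:

**(L)** The additions that a word receives while light have total birth weight at most 5, and total current weight at most 5 at every moment.

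*Step 4: active words.* Up to and including its activation, a word is added or defended only by wild rows. At the moment of activation, its new links weigh at most 7. Indeed, (L) accounts for 5, the activating addition (if any) for 1, and the rest for $1000\ell\cdot\ell^{-2}$. Its defended old links weigh at most 15, by (S3). Hence (P) gives $b_i\le b_i^0+22$ at that moment.

By (S2), at most $n^{1.05\varepsilon}$ words are activated by reaching $b_i>a-2$. By (D1), at most $2\ell^3|\mathcal W|$ are activated by the other rule. Thus

$$\#\{\text{active at }\sigma\}\le n^{1.05\varepsilon}+2\ell^3|\mathcal W|. \tag{13}$$

*Step 5: wild rows.* Suppose that a row $j$ with $f_j\le a$ turns wild. By Step 1, it then has a new link to a weak word $i$. It added this link while tame, so $i\in\mathcal A$.

This word must be unlucky. At its activation, its links in rows of $R$ weighed at most 22. An undisturbed link in a row outside $R$ never loses weight, since that row makes no further addition. If $i$ were not unlucky, its weight would stay at least $a/100-22$.

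We next bound the number of rows for which a given word $i$ can play this role. Let an *episode* begin when $i$ is weak and end when it next ceases to be light. A completed episode requires an increase of at least $a/4-1$ through moves made while $i$ is light. By (D2) and (L), there are at most $\ell$ episodes.

No tame row adds $i$ during an episode. So row $j$ already contained $i$ at the start of the episode in which it turned wild, and its degree was then at most $2\ell$. Since $b_i\le1$ at that moment, there are at most $2\ell$ such rows per episode. By (S2) and (D7),

$$\#\{\text{wild at }\sigma\}\le n^{1.05\varepsilon}+2\ell^2Xe^{-a/400}. \tag{14}$$

As $a$ grows like a positive power of $\ell$, the right side is $o(X/\ell^3)$. Together with Eq. (13), this proves (I1) at $\sigma$.

The induction is complete, and we may use Steps 1–3 with $\sigma=\tau$.

### D. Nucleation and spreading

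We claim that $h(\tau)=\varepsilon/20$. Suppose not. Then $\tau=t_2$, and since established words remain heavy, no word is established by the time $t'=t_2-\varepsilon/20\ge t_1+\varepsilon/20$.

Take the fan at $t_1$ given by (S4), and let $i$ be its word. All but at most 15 of its rows lie outside $R$. These rows receive no offers, so they add nothing. They could defend only old links of heavy words, and up to $t'$ this is excluded by (D6). They therefore follow pruning, and

$$b_i\ge(1+0.8\varepsilon)a-15\quad\text{on }[t_1,t'].$$

At least $n^{1.3\varepsilon}$ of the stars at $t_1$ carry no mark. Since $(1+0.8\varepsilon)(1-0.5\varepsilon)>1$, Eq. (12) shows that all their rows would accept $i$ throughout $[t_1,t']$. But $n^{1.3\varepsilon}\varepsilon/20>16X$, contradicting (D4). This proves the claim.

By the law of large numbers, whp at least $0.9\,\varepsilon n/20$ of the processes $\Pi_j$ have a point in $[0,\varepsilon/20]$. The corresponding rows receive an offer by time $\tau$. Discard the $o(n)$ rows that are marked or are offered a transient word.

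At its first offer, each remaining row contains only inactive words, so $g\le a$. It is offered an established word, and accepts by Eq. (11) and (F2). By (D3), at least $\varepsilon n/100$ rows are linked to established words at time $\tau$.

There are at most $X$ established words, by (I1). Finally, (S1) gives $F(\tau)\le F(t_0)\le\ln\ell+\theta\ell$. This proves (C), and with it part (ii). ∎

## V. CONCLUSIONS

In the window $\lambda=1/2-c/\ln\ln n$, the single-flip search from the full matrix has a sharp transition at $c=1/8$. On one side it does not respond to the bias toward the speaker at all. The Poisson statistics observed at $\lambda=1/2$ in [5] therefore persist over an interval in which the true minimum has only one word. On the other side, a few nuclei absorb the whole language.

This transition is not caused by a loss of stability of the typical minimum-cost matrices of $\lambda=1/2$. By Eq. (5) with $r=1$, a matrix with one link per row is a local minimum whenever

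$$2\max_i b_i+1\le4^{1/\theta}=\tfrac12\,\ell^{(\ln2)/(2c)} .$$

By Eq. (10), almost all of these $n^n$ matrices are local minima for $c\le(\ln2)/2\simeq0.347$. For $1/8<c\le(\ln2)/2$, the search nevertheless ends among the vanishing fraction that have a collapsed lexicon.

The expression $1/2-1/(8\ln\ln n)$ equals $0.42$ for $n=150$ and $0.45$ for $n=10^6$. It reaches $0.49$ only when $n$ has more than $10^5$ digits. Its proximity to the value $0.41$ of [2] suggests an explanation of that number, but does not derive it. Our theorem gives only the leading asymptotics, and the algorithm of [2] can flip several elements at once.

We have not treated such multiple flips, or fixed $\lambda<1/2$, where $a$ is bounded and the estimates of Sec. IV do not apply. The size of the collapsed lexicon, beyond the bound $n^{o(1)}$, also remains open.

## APPENDIX A: ESTIMATES FOR PRUNING

Let $[s,u]$ be an interval of length at most one with $\ell/(2a)\le d\le100\ell$, where $d=d(u)$. Define sturdy rows, frail words and $f_j$ as in Sec. IV B, with $s,u$ in place of $t_0,t_2$. The estimates below are uniform over such intervals.

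*Frail words.* Fix a set $S$ of $k$ words, with $2\le k\le3a$, and set aside at most 15 rows. Each other row, independently, is sturdy and has $T_{ji}>u$ for some $i\in S$ with probability $(1-o(1))kd/n$. This holds because its number of other links at time $s$, plus $\xi_j$, has mean at most $ed+1$ and variance $O(d)$, and $d\to\infty$.

If all words of $S$ are frail, fewer than $kd/\ln\ell$ rows have this property. By Chernoff's bound, the latter event has probability at most $e^{-(1-o(1))kd}$, and it is independent of the rows set aside. A given row contains $S$ at time $s$ with probability at most $(ed/n)^k$. Summing over $S$ gives

$$\mathrm{Prob}[f_j\ge k]\le e^{-(1-o(1))kd}. \tag{A1}$$

*Large weights.* A pruning degree $r$ at time $u$ is the maximum of 1 and a binomial variable with parameters $n$ and $d/n$. Independence of the rows gives

$$\langle e^{d\,b_i^0(u)}\rangle\le\exp\langle re^{d/r}\rangle .$$

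The value $r=1$ contributes $O(d)$ to the last mean. The range $2\le r\le d/10$ contributes at most $d\,e^{d/2}e^{-0.66d}$, and larger $r$ contribute at most $e^{10}(d+1)$. Doob's inequality yields

$$\mathrm{Prob}\Big[\sup_{t\le u}b_i^0(t)\ge k\Big]\le e^{-(k-O(1))d}. \tag{A2}$$

*Proof of (S1).* While $d(t)\ge100\ell$, Eq. (9) and (F1) exclude any departure from pruning. Cover the remaining time up to $t_0$ by $O(\ln\ell)$ intervals as above, each with $d\ge2\ell/a$. In each of them, a word that is not frail has pruning weight at least $1/(4\ln\ell)$, so it is not weak.

With $k=\lceil0.6a\rceil$, the bounds (A1) and (A2) are at most $n^{-1.2+o(1)}$. Thus whp every row has fewer than $k$ weak words and every word has weight below $k$. By (F3), no row favours any word. The remaining bounds in (S1) are Chernoff bounds for variables of mean $o(\ell)$.

*Proof of (S2).* On $[t_0,t_2]$, Eqs. (A1) and (A2) bound both expected counts by $n^{\varepsilon+o(1)}$. Apply Markov's inequality.

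*Proof of (S3).* Whp no two rows share three words at $t_0$, since the expected number of such configurations is at most $n^5(d(t_0)/n)^6$. If a word lies in 15 rows of $R$, those rows then contain at least $15a/6-O(1)\ge k=\lceil2a\rceil$ other frail words. With $d=d(t_2)$, the expected number of such configurations is at most

$$n\,(ed)^{15}(15ed)^k\,e^{-(1-o(1))kd}=n^{-1+2\varepsilon+o(1)}\to0 .$$

*Proof of (S4).* Let $t\in\{t_0,t_1\}$, let $d=d(t)$, and let $k$ be of order $a$. Note that $d$, $k\ln d$ and $k\ln k$ are all $o(\ell)$.

A row has degree one, has $\xi_j=0$ and contains a given word with probability $\mu/n$, where $\mu=e^{-d+O(\ln d)}$. A given word has exactly $k$ such rows with probability $(1+o(1))\mu^k/k!=e^{-kd}n^{o(1)}$.

A given row forms a $k$-star with probability

$$e^{-1}\binom nk\Big(\frac{d(t_2)}n\Big)^k\Big(1-\frac dn\Big)^{n-k}(1-q_k)^{n-1}=e^{-kd}n^{o(1)} .$$

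Here $q_k=k\langle r_j^0(t)\rangle/n+O(\ell^4/n^2)$ is the probability that a row contains at least one of $k$ given words.

For two given words, or two given rows, the same calculations give $1+o(1)$ times the square of the respective probability. By Chebyshev's inequality, each count is whp $n^{1+o(1)}e^{-kd}$ whenever this is a positive power of $n$. The exponents for the cases in (S4) are $1/2$ at $t_0$, and $0.1\varepsilon+0.72\varepsilon^2$ and $1.4\varepsilon-0.45\varepsilon^2$ at $t_1$. Fans with distinct words are disjoint, as are stars with distinct rows. ∎

## APPENDIX B: ESTIMATES FOR THE DYNAMICS

We use the filtration generated by the rings and offers that have already occurred. Being wild, active, established or transient is determined by this past. None of the estimates below assumes (I1) or (I2).

Let $Y$ be an increasing jump process starting from zero, with jumps of size at most one. Suppose that its compensator $\Lambda$, the integral of its expected rate of increase, is at most $\mu$. Then, for $x\ge\mu$,

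$$\mathrm{Prob}[Y\text{ reaches }x]\le(e\mu/x)^x. \tag{B1}$$

This standard bound (see [9]) holds in discrete or continuous time. It follows from the supermartingale $\exp[sY-(e^s-1)\Lambda]$ with $e^s=x/\mu$.

*Proof of (D1).* The harmonic number $1+\frac12+\dots+\frac1{r_j}$ lies in $[1,1+\ell]$. It rises by the birth weight at each addition and falls by $1/r_j$ at each deletion. Deletions occur at rate at most $r_j$, so the total fall has compensator at most 1. By (B1), whp it is at most $\ell$ in every row. The total rise is then at most $2\ell$.

Suppose that an addition leaves a row with $r\ge1000\ell$ links. Each independently escapes a deletion ring until $t_2$ with probability at least $1/e$. By Hoeffding's inequality, at least $r/4$ do so, except with probability $e^{-r/40}\le n^{-25}$. The expected number of additions is at most $n^2$, so whp this never fails. The weight of a link born at such a degree grows by a factor of at most 4. For $r<1000\ell$ the asserted bound is immediate.

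The claim about addition clocks is (B1) with $\mu=1$.

*Proof of (D2).* In a row of degree $r\ge2$ containing $i$, other links are deleted at rate at most $r-1$. Each such deletion raises $b_i$ by $1/[r(r-1)]$. The expected rate of increase, summed over rows, is thus at most $b_i$. Apply (B1) with $\mu=a/4=o(\ell)$ and $x=\ell$.

*Proof of (D3).* Membership of each sequence is decided when the addition is made. By the memoryless property, the waiting times from these additions to the next rings of their deletion clocks are independent exponential variables of mean one. Each term is therefore independently durable with probability $1/e$. Sum the Hoeffding bound $e^{-m/40}$ over $m\ge X$ and over the $n+2$ sequences.

*Proof of (D4).* The integral is the compensator of the number of additions received by the word. The probability that it exceeds $16X$ before the $8X$-th addition is at most the probability that a Poisson variable of mean $16X$ is below $8X$. This is exponentially small in $X$.

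*Proof of (D5).* Given the past and the row making an addition, the added word is uniform among those the row would accept. Apply (B1) to each word with $\mu=n^{0.12-0.4}$ and $x=5$. The total failure probability is $O(n^{-0.4})$.

*Proof of (D6).* The offers of transient words to a given row have compensator at most $n^{-0.3}$. The first claim follows from (B1), and the second from Markov's inequality. Whp every word has at most $\ell$ links at $t_0$. In that case, the expected number of the deletion rings in question is at most $\ell n^{-0.3}$.

*Proof of (D7).* A word has weight at least $a/4$ when it becomes active. Given the past, its links are independently undisturbed, each with probability at least $e^{-2}$. The undisturbed weight is thus a sum of independent variables in $[0,1]$ with mean at least $a/(4e^2)$. By Chernoff's bound, the word is unlucky with probability at most $e^{-a/200}$. Order simultaneous activations by label, and apply Markov's inequality to the first $X$ of them. ∎
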